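# Characterizing Language Identification by Standardizing Operations without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of recursively enumerable languages is *limit standardizable* if every grammar for a member of the class can be converted, in the limit, into a canonical grammar for that member. Jain and Sharma showed that this is strictly weaker than identifiability from text, and they characterized identifiability by adding a continuity requirement. We remove that requirement. A class is identifiable, with no oracle and with ordinary grammars, if and only if it is limit standardizable relative to every oracle. No uniformity in the oracle is assumed, and the operation need only shorten almost all grammars instead of making them canonical. For recursively enumerable classes, one fixed oracle recursive in $\emptyset''$ suffices, whereas no oracle recursive in $\emptyset'$ does. We also give a characterization that uses neither continuity nor oracles.

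## 1 Introduction

A learner is shown the members of a language $L$ one at a time, and after each it proposes a grammar. It succeeds if, whatever the order of presentation, its proposals settle on one grammar for $L$. This is Gold's model [10]. The classes of recursively enumerable (r.e.) languages on which some algorithmic learner succeeds form the collection **TxtEx**.

A standardizer has a different task. It is handed a grammar for $L$ and must settle on a grammar that depends on $L$ alone. The classes for which this can be done form the collection **Lels**. A learner yields a standardizer, but the converse fails. To close the gap, Jain and Sharma [13] required the standardizer to come with an effective modulus of continuity. Their main theorem states that the resulting collection **Clels** equals **TxtEx**. Their work follows that of Kinber [14] and of Freivalds, Kinber, and Wiehagen [5] on recursive functions.

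The continuity requirement says that a finite sample of $L$ determines the canonical grammar, so it already contains much of what a learner needs. It is natural to ask when continuity can be deduced instead of assumed. Gao, Jain, Stephan, and Zeugmann [9] derived learnability from standardizability for effectively presented classes, under bounds on the number of mind changes. For instance, an r.e. class that is standardizable without mind changes is learnable without mind changes. Ambos-Spies, Badaev, and Goncharov [1] showed that a related property, the equivalence in the limit of all computable numberings of a class, is necessary but not sufficient for learnability. Hoyrup and Rojas [11] showed, for many tasks, that the only advantage of a program over a presentation of its output is the upper bound it gives on program size.

We show that, for arbitrary classes, continuity is automatic once standardizability survives relativization. Let $\mathbf{Lels}^A$ be defined like **Lels**, except that the standardizer, its input grammars, and its output grammars may all consult the oracle $A$. Let $\mathbf{Lelr}^A$ (**r** for "reducible") be defined by the weaker demand that the operation preserve the language and shorten all but finitely many of its grammars. Our main result is

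$$\mathbf{TxtEx}=\bigcap_A\mathbf{Lels}^A=\bigcap_A\mathbf{Lelr}^A .$$

Thus both the modulus of continuity and the canonical choice of grammar can be dropped. We also construct one oracle $G\le_T\emptyset''$ such that an r.e. class is in **TxtEx** exactly when it is in $\mathbf{Lels}^G$. The bound $\emptyset''$ cannot be lowered to $\emptyset'$, even for indexed families. For arbitrary classes, no countable set of oracles is enough.

The idea of extracting a finite criterion from a property that holds relative to all oracles comes from computable structure theory [2, 4] and from Selman's work on enumeration reducibility [18]. We combine it with the locking sequences of L. Blum and M. Blum [3]. The particular difficulty here is that the standardizer returns grammars that use the oracle, and the learner cannot run these. We overcome it by placing two copies of the language in the oracle. One copy ensures that a certain oracle-free simulation generates nothing outside the language. The other ensures that it generates everything inside.

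Section 4 defines the relativized notions, and Section 5 proves the characterization. Section 6 establishes its limits. Section 7 gives a second characterization, without oracles, in which continuity is replaced by an effectiveness condition on the values at finite languages.

## 2 Notation

We follow Rogers [16] for recursion theory. $N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection, and $D_x$ is the finite set with canonical index $x$. A *language* is an r.e. subset of $N$. We use $L$ for languages and $\mathcal L$ for classes of languages. Proper inclusion is written $\subset$.

The letters $\sigma,\tau$ denote finite sequences over $N\cup\{\#\}$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$, its length is $|\sigma|$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. Finite objects are identified with their code numbers, so $\sigma<\tau$ compares codes.

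An *oracle* is a total function $A:N\to N\cup\{\#\}$. Sets are identified with their characteristic functions. $A[n]$ is the initial segment of $A$ of length $n$, and $A'$ is the jump of $A$.

$W^A_j$ is the set accepted by the $j$-th oracle machine with oracle $A$. We call $j$ an *$A$-grammar* for this set. $W_j^\sigma$ consists of the $x<|\sigma|$ accepted within $|\sigma|$ steps with all queries answered by $\sigma$. Thus $W^A_j=\bigcup_n W_j^{A[n]}$. We write $W_j$ for $W_j^\emptyset$ and $W_{j,n}$ for $W_j^{\emptyset[n]}$. An *ordinary grammar*, or simply a *grammar*, is an $\emptyset$-grammar. It can be translated effectively into an $A$-grammar for the same language. For finite $D$, $\mathrm{fin}(D)$ is a grammar for $D$ that makes no queries and is computed from the canonical index of $D$.

For a function $s$ of two arguments, $s^*(j)$ denotes $\lim_n s(j,n)$ when this limit exists.

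An *r.e. class* has the form $\{W_k\mid k\in I\}$ with $I$ r.e. An *indexed family* is a class with a uniformly recursive enumeration.

## 3 Preliminaries

We collect here the definitions and earlier results that we need. A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ in which exactly the members of $L$ occur, apart from $\#$. A *learning machine* $\mathbf M$ is a total recursive map from finite sequences to $N$.

**Definition 1** [10] $\mathbf M$ *identifies* $L$ if, for every text $T$ for $L$, the sequence $\mathbf M(T[n])$ converges to a grammar for $L$. A class is in **TxtEx** if one machine identifies all its members.

**Definition 2** A *change* for $\sigma$ in $L$ is a sequence $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq L$ and $\mathbf M(\tau)\ne\mathbf M(\sigma)$. A sequence with content in $L$ and no change in $L$ is a *stabilizing sequence* for $\mathbf M$ on $L$.

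**Lemma 3** [3] *If $\mathbf M$ identifies $L$, then it has a stabilizing sequence on $L$. For each such sequence $\sigma$, $W_{\mathbf M(\sigma)}=L$.*

**Definition 4** [12, 13]

(a) A total recursive $s$ *standardizes* $\mathcal L$ if each $L\in\mathcal L$ has a grammar $s_L$ such that $s^*(j)=s_L$ whenever $W_j=L$. **Lels** consists of the classes that have such an $s$.

(b) $\mathcal L\in\mathbf{Clels}$ if, in addition, there is a total recursive $r$ such that each $L\in\mathcal L$ has numbers $r_L,l_L$ satisfying the following:

1. $r^*(j)=r_L$ whenever $W_j=L$.
2. $D_{r_L}=\{x\in L\mid x\le\max D_{r_L}\}$, where $\max\emptyset=0$.
3. $s(j,n)=s_L$ for all $j$ and all $n\ge l_L$ with $D_{r_L}\subseteq D_{r(j,n)}\subseteq L$.

(c) $\mathcal L\in\mathbf{TxtBex}$ if some machine, given a text for any $L\in\mathcal L$ and any upper bound on the least grammar for $L$, converges to a grammar for $L$. If the limit depends only on $L$, then $\mathcal L\in\mathbf{TxtUniBex}$.

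**Theorem 5** [12, 13] $\mathbf{TxtEx}=\mathbf{Clels}\subset\mathbf{TxtUniBex}=\mathbf{Lels}\subset\mathbf{TxtBex}$.

Our learners all use the same familiar search, which we isolate now.

**Definition 6** A relation $R(\gamma,L)$ between numbers and languages is *open* if there is an r.e. set $P$ such that
$$R(\gamma,L)\iff(\exists x)\,[D_x\subseteq L\ \wedge\ \langle\gamma,x\rangle\in P].$$
It is *testable* if it has the form $R_1\wedge\neg R_2$ with $R_1$ and $R_2$ open.

**Lemma 7** *Let $R$ be testable. There is a machine that, on every text for any $L$, converges to the least $\gamma$ with $R(\gamma,L)$, provided one exists. Moreover, $R(\gamma,W_k)$ is decidable in $\emptyset'$, uniformly in $\gamma$, $k$, and the r.e. sets defining $R$.*

*Proof:* On input $T[n]$, evaluate $R_1$ and $R_2$ using $\mathrm{content}(T[n])$ and $n$ steps of the two enumerations. Output the least $\gamma\le n$ that appears to satisfy $R$, or $0$ if there is none. For each fixed $\gamma$ the apparent truth value is eventually correct, which proves the first assertion. The second holds because $R_1(\gamma,W_k)$ and $R_2(\gamma,W_k)$ are r.e. relations. ∎

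## 4 Standardizing Operations with Oracles

We now let the programming system vary. The languages to be standardized remain ordinary r.e. languages.

**Definition 8** Let $A$ be an oracle.

(a) A total $A$-recursive function $s$ *preserves $\mathcal L$ relative to $A$* if, whenever $W_j^A\in\mathcal L$, the limit $s^*(j)$ exists and $W^A_{s^*(j)}=W^A_j$.

(b) $\mathcal L\in\mathbf{Lels}^A$ if there is such an $s$ for which $s^*$ is constant on the $A$-grammars of each $L\in\mathcal L$.

(c) $\mathcal L\in\mathbf{Lelr}^A$ if there is such an $s$ for which, for each $L\in\mathcal L$, all but finitely many $A$-grammars $j$ for $L$ satisfy $s^*(j)<j$.

(d) $\mathbf{TxtBex}^A$ and $\mathbf{TxtUniBex}^A$ are defined as in Definition 4(c), with $A$-recursive machines and with $A$-grammars throughout.

Informally, (c) asks for a limiting procedure that makes some saving on every sufficiently large grammar. The saving may be tiny, and the results need not agree. Turing equivalent oracles have mutually translatable grammars, so $\mathbf{Lels}^A$ depends only on the degree of $A$.

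**Lemma 9** *For every $A$, $\mathbf{TxtEx}\subseteq\mathbf{TxtUniBex}^A\subseteq\mathbf{Lels}^A\subseteq\mathbf{Lelr}^A$.*

*Proof:* Let $\mathbf M$ identify $\mathcal L$. The relation "$\sigma$ is a stabilizing sequence for $\mathbf M$ on $L$" is testable. By Lemmas 3 and 7, the least such $\sigma$ can be found in the limit from any text for $L\in\mathcal L$. Translating $\mathbf M(\sigma)$ into an $A$-grammar gives the first inclusion.

For the second we argue as in [13]. Given $j$, run the machine with the bound $j$ on an $A$-recursive text for $W^A_j$. The third holds because almost all numbers exceed any given constant. ∎

**Lemma 10** *If $\mathcal L\in\mathbf{Lelr}^A$, then some $s$ preserves $\mathcal L$ relative to $A$ and has only finitely many limit values on the $A$-grammars of each $L\in\mathcal L$.*

*Proof:* Let $r$ witness $\mathcal L\in\mathbf{Lelr}^A$. To compute $s(j,n)$, put $j_0=j$ and $j_{u+1}=r(j_u,n)$, and output the first $j_u$ with $j_{u+1}\ge j_u$.

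Suppose $W_j^A=L\in\mathcal L$. The same descent performed with $r^*$ visits finitely many numbers, all of them $A$-grammars for $L$. For large $n$ the two descents coincide. Hence $s^*(j)$ exists and lies in the finite set $\{i\mid W^A_i=L\ \wedge\ r^*(i)\ge i\}$. ∎

## 5 Connections between Language Learning and Relativized Standardization

The following two theorems are our main results. In the first, the operations for different oracles may be entirely unrelated.

**Theorem 11**
$$\mathbf{TxtEx}=\bigcap_A\mathbf{TxtUniBex}^A=\bigcap_A\mathbf{Lels}^A=\bigcap_A\mathbf{Lelr}^A.$$

**Theorem 12** *There is an oracle $G\le_T\emptyset''$ such that, for every r.e. class $\mathcal L$,*
$$\mathcal L\in\mathbf{TxtEx}\iff\mathcal L\in\mathbf{Lels}^G\iff\mathcal L\in\mathbf{Lelr}^G .$$

Both follow from one construction.

**Lemma 13** *Let $X\ge_T\emptyset'$, let $I_0,I_1,\ldots$ be uniformly r.e. in $X$, and put $\mathcal L_m=\{W_k\mid k\in I_m\}$. There is an oracle $G\le_T X'$ such that, for all $m$, $\mathcal L_m\in\mathbf{Lelr}^G$ implies $\mathcal L_m\in\mathbf{TxtEx}$.*

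*Proof:* We view an oracle as an array of texts. For an oracle or finite sequence $\alpha$, let $\mathrm{col}_i(\alpha)$ be the set of numbers occurring in $\alpha$ at positions of the form $\langle i,x\rangle$. Fix a recursive $g$ such that $W^A_{g(i)}=\mathrm{col}_i(A)$ for all $A$ and $i$.

Define a total recursive function $S_e(i,\sigma)$ as follows. Run the $e$-th two-argument oracle program on $(g(i),0),(g(i),1),\ldots$ in succession, for $|\sigma|$ steps altogether. Answer queries from $\sigma$, and stop early if this is impossible. Output the last value obtained, or $0$ if there is none. If program $e$ with oracle $A$ computes a total function $s$, and $s^*(g(i))$ exists, then
$$\lim_n S_e(i,A[n])=s^*(g(i)).\tag{1}$$

*Conditions.* A *labeling* $\lambda$ assigns languages to finitely many columns. In computations, a labeling is given by a finite table of ordinary grammars. We use the following terms for a pair $p=(\sigma,\lambda)$.

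- $p$ *permits* $\tau$ if $\sigma\subseteq\tau$ and $\mathrm{col}_i(\tau)\subseteq\lambda(i)$ for every labeled column $i$. Unlabeled columns are unrestricted.
- $p$ is a *condition* if it permits $\sigma$.
- A condition $(\sigma',\lambda')$ *extends* $p$ if $\sigma\subseteq\sigma'$ and $\lambda\subseteq\lambda'$.
- An oracle $A$ *obeys* $p$ if it extends $\sigma$ and $\mathrm{col}_i(A)=\lambda(i)$ for every labeled $i$.
- $p$ *$e$-locks column $i$ at $c$* if $S_e(i,\tau)=c$ for every $\tau$ that $p$ permits.

Locks are inherited by extensions. If $A$ obeys $p$, then $p$ permits $A[n]$ for all $n\ge|\sigma|$. If $p$ also $e$-locks $i$ at $c$, it follows that $\lim_nS_e(i,A[n])=c$.

*Certificates.* A *certificate over* a condition $p=(\sigma,\lambda)$ is a finite object
$$\gamma=(c,i_1,i_2,\sigma_1,\sigma_2,\lambda_1,\lambda_2)$$
such that $\sigma\subseteq\sigma_1\subseteq\sigma_2$, the tables satisfy $\lambda\subseteq\lambda_1\subseteq\lambda_2$, and $i_1,i_2$ are distinct columns not labeled by $\lambda_2$. For a language $L$, put
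$$p_1(L)=(\sigma_1,\ \lambda_1\cup\{i_1\mapsto L\}),\qquad p_2(L)=(\sigma_2,\ \lambda_2\cup\{i_1\mapsto L,\ i_2\mapsto L\}).$$
We call $\gamma$ *$e$-valid for $L$* if, for $u=1,2$, the pair $p_u(L)$ is a condition that $e$-locks $i_u$ at $c$.

Each certificate also determines a language. Put
$$D=\mathrm{col}_{i_1}(\sigma_2),\qquad q=(\sigma_2,\ \lambda_2\cup\{i_1\mapsto D\}),\qquad V_\gamma=\bigcup\{W_c^\tau\mid q\text{ permits }\tau\}.$$
In words, we simulate the oracle grammar $c$ while allowing no new numbers in column $i_1$ and arbitrary numbers in column $i_2$. The set of sequences that $q$ permits is r.e., uniformly in $\gamma$. Hence an *ordinary* grammar for $V_\gamma$ can be computed from $\gamma$.

**Claim 14** *The relation "$\gamma$ is a certificate over $p$ that is $e$-valid for $L$" is testable, uniformly in $e$ and $p$.*

*Proof:* Being a certificate over $p$ is decidable. That $p_1(L)$ and $p_2(L)$ are conditions says that finitely many given numbers belong to given r.e. sets or to $L$. This is open. One of the two locks fails exactly when there are $u\in\{1,2\}$ and a sequence $\tau$ permitted by $p_u(L)$ with $S_e(i_u,\tau)\ne c$. This is also open. ∎

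The next claim is the central step. It says that a valid certificate describing the wrong language can be used to defeat program $e$.

**Claim 15** *Let $\gamma$ be a certificate over $p$ that is $e$-valid for $L$, and suppose $V_\gamma\ne L$. Then there are a condition $p'$ extending $p$ and a column $i$ such that every $A$ obeying $p'$ satisfies*
$$\mathrm{col}_i(A)=L,\qquad\lim_nS_e(i,A[n])=c,\qquad W_c^A\ne L .$$

*Proof:* Since $p_2(L)$ is a condition, $D\subseteq L$.

*Case 1: there is $x\in V_\gamma-L$.* Choose $\tau$ permitted by $q$ with $x\in W_c^\tau$. We have $\sigma_1\subseteq\sigma_2$, $\lambda_1\subseteq\lambda_2$, and $D\subseteq L$, and $p_1(L)$ does not restrict column $i_2$. Therefore $p_1(L)$ permits $\tau$. Take $i=i_1$ and
$$p'=(\tau,\ \lambda_1\cup\{i_1\mapsto L\}).$$
This condition extends $p_1(L)$, so it extends $p$ and $e$-locks $i_1$ at $c$. Every $A$ obeying it has $x\in W^A_c$.

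*Case 2: there is $x\in L-V_\gamma$.* Take $i=i_2$ and
$$p'=(\sigma_2,\ \lambda_2\cup\{i_1\mapsto D,\ i_2\mapsto L\}).$$
This is a condition extending $p$. Every sequence it permits is permitted by $p_2(L)$, so it $e$-locks $i_2$ at $c$. Every sequence it permits is also permitted by $q$. Hence every $A$ obeying $p'$ has $W_c^A\subseteq V_\gamma$, and so $x\notin W^A_c$. ∎

*Construction of $G$.* We maintain a current condition $(\sigma,\lambda)$, both of whose parts are initially empty. Let $p^t$ be its value at the start of stage $t$.

**begin** {stage $t=\langle e,m\rangle$}

1. Ask whether there are $k\in I_m$ and a certificate $\gamma$ over $p^t$ such that $\gamma$ is $e$-valid for $W_k$ and $V_\gamma\ne W_k$. If so, pass to the extension given by Claim 15.
2. For each $k\le t$, choose an unlabeled column $i$ with $\mathrm{col}_i(\sigma)=\emptyset$ and label it by the grammar $k$.
3. For each $d\le t$ and each labeled column $i$ in turn, do the following. If the current condition permits some $\tau$ with $S_d(i,\tau)\ne S_d(i,\sigma)$, replace $\sigma$ by such a $\tau$.
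4. Replace $\sigma$ by a longer permitted sequence $\tau$ such that $W_{k,t}\subseteq\mathrm{col}_i(\tau)$ whenever column $i$ is labeled by the grammar $k$.

**end**

Let $G$ be the union of the sequences $\sigma$. Every step passes to an extension. By step 4, $G$ is total and obeys every condition that is ever current.

By Claim 14 and Lemma 7, validity for $W_k$ is decidable in $\emptyset'$. The inequality $V_\gamma\ne W_k$ is r.e. in $\emptyset'$. So the question in step 1 is r.e. in $X$ and can be answered by $X'$. When the answer is positive, the witnesses and the extension can be found by a search recursive in $X$. The other steps are recursive in $\emptyset'$. Thus $G\le_TX'$.

**Claim 16** *If column $i$ is eventually labeled and $\lim_nS_e(i,G[n])=c$, then $p^t$ $e$-locks $i$ at $c$ for all large $t$.*

*Proof:* Suppose $S_e(i,G[n])=c$ for all $n\ge n_0$. Consider a stage $t\ge\max(e,n_0)$ at whose start $i$ is labeled. When step 3 treats $e$ and $i$, the current $\sigma$ is an initial segment of $G$ of length at least $t$. Hence $S_e(i,\sigma)=c$. A replacement at this point would give a longer initial segment of $G$ with a different value, which is impossible. So the current condition $e$-locks $i$ at $c$, and so do all later ones. ∎

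**Claim 17** *If $\mathcal L_m\in\mathbf{Lelr}^G$, then $\mathcal L_m\in\mathbf{TxtEx}$.*

*Proof:* Let $s$ be given by Lemma 10, and let program $e$ compute $s$ from $G$. Put $t=\langle e,m\rangle$.

The question in step 1 of stage $t$ has a negative answer. Otherwise, Claim 15 and (1) would give a $G$-grammar $g(i)$ for a member of $\mathcal L_m$ whose language $s$ fails to preserve. Therefore:

(2) If $L\in\mathcal L_m$ and $\gamma$ is a certificate over $p^t$ that is $e$-valid for $L$, then $V_\gamma=L$.

We show next that every $L\in\mathcal L_m$ has such a certificate. Let $L=W_k$. Step 2 of the stages from $t$ onward labels infinitely many columns by $k$, none of them labeled in $p^t$. For each such column $i$, the number $g(i)$ is a $G$-grammar for $L$. Since $s^*$ takes finitely many values on these grammars, infinitely many of these columns give one value $s^*(g(i))=c$. Call them *good*.

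Choose a good column $i_1$. By (1) and Claim 16, there is $t_1>t$ such that $p^{t_1}$ labels $i_1$ and $e$-locks it at $c$. Now choose a good column $i_2$ that is unlabeled in $p^{t_1}$. There is $t_2>t_1$ such that $p^{t_2}$ labels $i_2$ and $e$-locks it at $c$. For $u=1,2$, obtain $(\sigma_u,\lambda_u)$ from $p^{t_u}$ by deleting any labels on $i_1$ and $i_2$. This gives a certificate over $p^t$ with $p_1(L)=p^{t_1}$ and $p_2(L)=p^{t_2}$. It is therefore $e$-valid for $L$.

The learner has the finite objects $e$ and $p^t$ built into its program.

**begin** {$\mathbf M(T[n])$}

1. Run on $T[n]$ the machine of Lemma 7 for the relation of Claim 14 with parameters $e$ and $p^t$. Let $\gamma$ be its output.
2. If $\gamma$ is a certificate over $p^t$, output the ordinary grammar for $V_\gamma$ computed from $\gamma$. Otherwise output $0$.

**end**

This machine uses no oracle. On a text for $L\in\mathcal L_m$, the value $\gamma$ converges to the least valid certificate. By (2), $\mathbf M$ converges to a grammar for $L$. ∎

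This completes the proof of Lemma 13. ∎

*Proof of Theorem 11:* By Lemma 9, it suffices to show that a class $\mathcal L$ lying in every $\mathbf{Lelr}^A$ is in **TxtEx**. Let $I=\{k\mid W_k\in\mathcal L\}$. Apply Lemma 13 with $X=I\oplus\emptyset'$ and with $I_m=I$ for all $m$. ∎

*Proof of Theorem 12:* Apply Lemma 13 with $X=\emptyset'$ and $I_m=W_m$, and use Lemma 9. ∎

The single oracle of Theorem 12 also yields a description of all of **TxtEx**.

**Corollary 18** *Let $G$ be as in Theorem 12. A class is in* **TxtEx** *if and only if it is contained in an r.e. class that belongs to $\mathbf{Lels}^G$.*

*Proof:* Fulk [8] proved that every class in **TxtEx** is identified by a machine that identifies each language for which it ever outputs a grammar. Those languages form an r.e. class in **TxtEx** containing the given class. Now use Theorem 12 and the closure of **TxtEx** under subclasses. ∎

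## 6 Limits of the Characterization

We show that the quantification over oracles in Theorem 11 and the bound in Theorem 12 are both needed. We begin with a class in which large finite languages have only large grammars. This device goes back to Friedberg [7]; see also [11, 17].

Put $m_k=k(k+1)/2$ and $J_k=\{x\mid m_k\le x<m_{k+1}\}$, so that $J_k$ has $k+1$ elements. For $y\in J_k$, let
$$E_y=\{x\mid x<m_k\}\cup\{y\}.$$
Fix an oracle $B$. Say that $j$ *picks* $y\in J_k$ if $y$ is the first member of $J_k$ to appear in $W_j^B$, with ties going to the least. Call $y\in J_k$ *$B$-free* if no $j<k$ picks it. Each $J_k$ has a $B$-free element, and the set of $B$-free numbers is co-r.e. in $B$. If $y\in J_k$ is $B$-free, then every $B$-grammar for $E_y$ is at least $k$, because it picks $y$. Define
$$\mathcal F_B=\{N\}\cup\{E_y\mid y\text{ is }B\text{-free}\}.$$

**Lemma 19** *$\mathcal F_B\notin\mathbf{TxtEx}$, but $\mathcal F_B\in\mathbf{Lels}^A$ for every $A\le_TB$.*

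*Proof:* Suppose $\mathbf M$ identifies $N$, and let $\sigma$ be a stabilizing sequence on $N$. Some $E_y\in\mathcal F_B$ contains $\mathrm{content}(\sigma)$. On a text for $E_y$ that begins with $\sigma$, the machine converges to a grammar for $N$. So $\mathcal F_B\notin\mathbf{TxtEx}$.

For $A\le_TB$, take a recursive $h$ with $W_j^A=W^B_{h(j)}$. If $W^A_j$ is a finite member of $\mathcal F_B$, then all its elements are below $m_{h(j)+1}$. Let $s(j,n)$ be a fixed $A$-grammar for $N$ if $W_j^{A[n]}$ has an element at least $m_{h(j)+1}$. Otherwise let $s(j,n)=\mathrm{fin}(W_j^{A[n]})$. This $s$ witnesses $\mathcal F_B\in\mathbf{Lels}^A$. ∎

**Theorem 20** *For any oracles $A_0,A_1,\ldots$, we have $\mathbf{TxtEx}\subset\bigcap_i\mathbf{Lels}^{A_i}$.*

*Proof:* Use Lemmas 9 and 19, with an oracle $B$ that computes every $A_i$. ∎

**Theorem 21** *For every $G\le_T\emptyset'$, there is an indexed family in $\mathbf{Lels}^G-\mathbf{TxtEx}$.*

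*Proof:* We first find a class $\mathcal K\in\mathbf{Lels}^G-\mathbf{TxtEx}$ whose infinite members form an indexed family and for which $P=\{x\mid D_x\in\mathcal K\}$ is recursive in $\emptyset'$.

*Case 1: $G'\le_T\emptyset'$.* Take $\mathcal K=\mathcal F_G$.

*Case 2: $G'\not\le_T\emptyset'$.* Put $C_e=\{\langle e,x\rangle\mid x\in N\}$ and $C_{e,t}=\{\langle e,x\rangle\mid x\le t\}$. Let $\mathcal K$ contain every $C_e$. Let it also contain $C_{e,t}$ whenever machine $e$, with oracle $G$ and input $e$, halts in exactly $t$ steps. Then $P\le_TG$.

To standardize $\mathcal K$, let $Y=W_j^{G[n]}$. Output $\mathrm{fin}(Y)$ if $Y$ is empty or belongs to $\mathcal K$. Otherwise output a $G$-grammar for $C_e$ computed from $e$, where $e$ is the first coordinate of $\min Y$. Since $C_e$ has at most one finite subset in $\mathcal K$, this witnesses $\mathcal K\in\mathbf{Lels}^G$.

Suppose $\mathbf M$ identifies $\mathcal K$. Given $e$, we can use $\emptyset'$ to find a stabilizing sequence $\sigma$ on $C_e$. If $C_{e,t}\in\mathcal K$, then $\mathrm{content}(\sigma)\not\subseteq C_{e,t}$, since otherwise $\mathbf M$ would fail on $C_{e,t}$. Thus $\sigma$ yields an upper bound on the halting time $t$, if there is one. This gives $G'\le_T\emptyset'$, a contradiction.

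In either case, choose a recursive $Q$ with $x\in P\iff(\exists u)(\forall v)\,Q(x,u,v)$. Write $2L$ for $\{2y\mid y\in L\}$, and put
$$H_{x,u}=2D_x\cup\{2v+1\mid v\text{ is least with }\neg Q(x,u,v)\}.$$
The sets $H_{x,u}$, together with the sets $2L$ for infinite $L\in\mathcal K$, form an indexed family $\mathcal H$. Its members are the sets $2L$ for all $L\in\mathcal K$ and some finite sets containing an odd number. A learner for $\mathcal H$ would give one for $\mathcal K$, so $\mathcal H\notin\mathbf{TxtEx}$.

To standardize $\mathcal H$ relative to $G$, output $\mathrm{fin}(W_j^{G[n]})$ if $W_j^{G[n]}$ contains an odd number. Otherwise apply the standardizer for $\mathcal K$ to a $G$-grammar for $\{y\mid2y\in W^G_j\}$, and translate its output into a $G$-grammar for the doubled set. ∎

By Theorem 11, the first strict inclusion of Theorem 5 disappears when we intersect over all oracles. The second one remains.

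**Theorem 22** $\mathbf{TxtEx}\subset\bigcap_A\mathbf{TxtBex}^A$.

*Proof:* The inclusion follows from Lemma 9. The class of graphs of total recursive functions is not in **TxtEx** [10]. It is in every $\mathbf{TxtBex}^A$, by the amalgamation argument of Freivalds and Wiehagen [6], which runs as follows. Given a bound $b$, discard $j\le b$ once $W^A_j$ is seen to contain a pair $\langle x,y\rangle$ while the text contains $\langle x,y'\rangle$ with $y'\ne y$. Output an $A$-grammar for the union of the remaining sets. The list of remaining indices stabilizes. Each remaining set is then contained in the graph, and at least one equals it. ∎

## 7 A Characterization without Oracles

We return to ordinary grammars. Here continuity can be replaced by a condition on finite languages alone. The condition does not mention the class being standardized, and it does not relate the values at different languages.

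**Definition 23** A total recursive $s$ is *refutable on finite languages* if there is a partial function $F$ on finite sets such that

1. $\{\langle x,c\rangle\mid F(D_x)=c\}$ is co-r.e., and
2. $F(W_j)=s^*(j)$ whenever $W_j$ is finite and $s^*(j)$ exists.

Informally, from a complete list of a finite language we can eventually rule out every wrong value. The proof below uses the recursion theorem to obtain continuity, as in the usual proofs of the Kreisel–Lacombe–Shoenfield theorem [15].

**Theorem 24** *$\mathcal L\in\mathbf{TxtEx}$ if and only if $\mathcal L$ is standardized by some $s$ that is refutable on finite languages.*

*Proof:* Suppose $s$ standardizes $\mathcal L$ and $F$ is as in Definition 23. Say that a pair $(D,c)$, with $D$ finite, *fits* $L$ if $D\subseteq L$ and $F(Y)=c$ for all finite $Y$ with $D\subseteq Y\subseteq L$. This relation is testable. If $(D,c)$ and $(D',c')$ both fit $L$, then $c=F(D\cup D')=c'$. By Lemma 7, it therefore suffices to show that each $L\in\mathcal L$ has a fitting pair of the form $(D,s_L)$.

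Suppose $L=W_k\in\mathcal L$ has no such pair. By the recursion theorem, there is a grammar $j$ that enumerates its language in stages $t=0,1,\ldots$ as follows.

**begin** {stage $t$}

1. Let $D$ be the set enumerated so far. Search for a finite $Y$ such that $D\cup W_{k,t}\subseteq Y\subseteq L$ and the statement $F(Y)=s_L$ is false. Enumerate $Y$.
2. Search for $n\ge t$ with $s(j,n)\ne s_L$. When one is found, go to stage $t+1$.

**end**

The search in step 1 is effective, and by assumption it always succeeds. If some step 2 never ends, then $W_j=Y$ and $s^*(j)=s_L$. Hence $F(Y)=s_L$, contrary to the choice of $Y$. If all stages end, then $W_j=L$ and $s(j,n)\ne s_L$ for infinitely many $n$. This is also a contradiction. So $\mathcal L\in\mathbf{TxtEx}$.

Conversely, let $\mathbf M$ identify $\mathcal L$. Fix a one-to-one recursive function $\mathrm{pad}$ with $W_{\mathrm{pad}(i,z)}=W_i$ and $\mathrm{pad}(i,z)\ge\max(i,z)$. If $\mathbf M$ has a stabilizing sequence on a language $Y$, let $\sigma_Y$ be the least one. Let $w_Y$ be the least $w$ such that every $\sigma<\sigma_Y$ with content in $Y$ has a change $\tau\le w$ in $Y$. Put
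$$F(Y)=\mathrm{pad}(\mathbf M(\sigma_Y),\langle\sigma_Y,w_Y\rangle).$$
Leave $F(Y)$ undefined if there is no stabilizing sequence.

To check that $F(D_x)=c$, decode $\sigma$ and $w$ from $c$. The requirement that $\sigma$ have no change in $D_x$ is co-r.e. All the other requirements are decidable, because $w$ bounds the changes needed for the smaller sequences. This gives clause 1 of Definition 23.

**begin** {$s(j,n)$}

1. Find the least $\sigma$ with content in $W_{j,n}$ that has no change $\tau\le n$ in $W_{j,n}$. {A sufficiently long sequence of $\#$'s qualifies.}
2. Find the least $w$ such that every smaller sequence with content in $W_{j,n}$ has a change $\tau\le w$ in $W_{j,n}$.
3. Output $\mathrm{pad}(\mathbf M(\sigma),\langle\sigma,w\rangle)$.

**end**

Let $Y=W_j$, and suppose $F(Y)$ is defined. For large $n$, a sequence with code at most $\max(\sigma_Y,w_Y)$ has content in $W_{j,n}$ exactly when it has content in $Y$. For such $n$, $s(j,n)=F(Y)$. If instead $F(Y)$ is undefined, then each $\sigma$ is chosen in step 1 for only finitely many $n$, so $s^*(j)$ does not exist. This gives clause 2. By Lemma 3, $s$ standardizes $\mathcal L$. ∎

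In Definition 23, "co-r.e." cannot be weakened to "the union of an r.e. set and a co-r.e. set". To see this, fix a grammar $i_N$ for $N$. Let $F(E_y)=\mathrm{fin}(E_y)$ when $y$ is $\emptyset$-free, and let $F(Y)=i_N$ for every other language $Y$. On finite sets, the graph of $F$ is such a union. Let $s(j,n)=\mathrm{fin}(E_y)$ if $W_{j,n}=E_y$, where $y\in J_k$, $k\le j$, and $y$ has not been found to be non-free within $n$ steps. Otherwise let $s(j,n)=i_N$. Then $s^*(j)=F(W_j)$ for every $j$. So $s$ standardizes $\mathcal F_\emptyset$, which is not in **TxtEx**.

## 8 Summary

Identification from text is exactly the part of limit standardizability that survives every relativization. Combined with the theorem of Jain and Sharma, our results give

$$\mathbf{TxtEx}=\mathbf{Clels}=\bigcap_A\mathbf{TxtUniBex}^A=\bigcap_A\mathbf{Lels}^A=\bigcap_A\mathbf{Lelr}^A\subset\bigcap_A\mathbf{TxtBex}^A .$$

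Arbitrary classes require uncountably many oracles. For r.e. classes one oracle recursive in $\emptyset''$ suffices, and none recursive in $\emptyset'$ does. Without oracles, continuity can be replaced by refutability on finite languages.

All these results concern convergence to a single, exactly correct grammar. We leave open whether Theorem 11 has analogues for identification with anomalies or with vacillation.
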